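# On the Local Convergence of the Gauss–Newton Method with Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local convergence theorems for the Gauss–Newton method under radius and center–Lipschitz conditions with average require $\sqrt2\,\kappa<1$, where $\kappa$ is a product of the residual and the nonlinearity at a solution with full-rank Jacobian. For full steps the factor $\sqrt2$ is unnecessary. We show that it becomes exactly right when a line search is added. If $\sqrt2\,\kappa<1$, the method with exact line search converges locally, and its worst asymptotic ratio is $\kappa/\sqrt{1-\kappa^2}$. If $\sqrt2\,\kappa=1$, there are problems in two unknowns on which it converges arbitrarily slowly from suitable starting points, although full steps converge linearly. For the Armijo rule we find the critical value of the sufficient decrease parameter under each of the two conditions. The two values differ, and both vanish at $\sqrt2\,\kappa=1$.

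**AMS (MOS) Subject Classification Codes:** 65K05, 65H10, 90C30, 49M15

**Key Words:** Gauss–Newton Method, Line Search, Local Convergence, Radius and Center–Lipschitz Condition with Average, Arbitrarily Slow Convergence.

## 1. Introduction

Let $F$ be a continuously differentiable operator from a ball of $\mathbb R^n$ into $\mathbb R^m$, $m\ge n$. We consider the computation of a local solution $x^\star$ of the least squares problem

$$\min_x f(x),\qquad f(x)=\tfrac12\|F(x)\|^2, \tag{1.1}$$

by the damped Gauss–Newton method

$$x_{k+1}=x_k+t_k\,d(x_k),\qquad d(x)=-\big(F'(x)^TF'(x)\big)^{-1}F'(x)^TF(x). \tag{1.2}$$

For full steps, $t_k=1$, Li, Zhang and Jin [10] gave a local analysis based on Wang's Lipschitz conditions with average [12]. Argyros and Hilout [1] refined it by separating the radius–Lipschitz average $L$ from the center–Lipschitz average $L_0$. They also gave an example in which only the center condition holds. Ferreira, Gonçalves and Oliveira [7] used a related majorant condition. These hypotheses compare $F'(x)$ only with values of $F'$ on the segment from $x$ to $x^\star$, so $F'$ need not be Lipschitz continuous.

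Put $b=\|F'(x^\star)^+\|$ and $c=\|F(x^\star)\|$. The estimates of [1] give a contraction near $x^\star$ only if

$$\sqrt2\,\kappa<1,\qquad\text{where }\ \kappa=b^2c\,L_0(0), \tag{1.3}$$

and [7], [10] contain the same kind of restriction. The factor $\sqrt2$ comes from Wedin's perturbation bound for the generalized inverse [13]. For full steps $\kappa<1$ is enough. This is classical for smooth problems [5, Theorem 10.2.1], and it also follows from Lemma 3 below.

In practice $t_k$ is usually chosen by a line search on $f$. Does the local theory of [1] survive this safeguard? The usual analysis of line searches [11] needs a Lipschitz bound for $\nabla f$ along the search line. That line generally misses $x^\star$, so the conditions above give no such bound. To our knowledge the question has not been studied. We prove the following results.

1. With exact line search, the center condition and (1.3) give local linear convergence with asymptotic ratio at most $\kappa/\sqrt{1-\kappa^2}$. This ratio is attained. At $\sqrt2\,\kappa=1$ convergence can be arbitrarily slow, even if $L=L_0$ (Theorems 5 and 9). Thus (1.3) is the exact condition for guaranteed linear convergence.

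2. Let $0<\kappa<1$. The Armijo rule with parameter $\sigma$ converges locally linearly if $\sigma<\sigma_0(\kappa)$ under the center condition, and if $\sigma<\sigma_1(\kappa)$ when a radius condition also holds. Here
$$\sigma_0(\kappa)=\begin{cases}\dfrac{1-\kappa}{1+\kappa},&0\le\kappa\le\frac12,\\[2mm] \dfrac{1-2\kappa^2}{2(1-\kappa^2)},&\frac12\le\kappa<1,\end{cases}\qquad\qquad \sigma_1(\kappa)=1-2\kappa^2. \tag{1.4}$$
If the relevant inequality is strictly reversed, convergence can be arbitrarily slow (Theorems 6 and 11).

3. If $1/\sqrt2<\kappa<1$, every deterministic damping or Levenberg–Marquardt strategy that keeps $f(x_k)\le f(x_0)$ can be stalled for any prescribed number of evaluations (Theorem 13).

The negative results are worst-case statements, with specially chosen problems and starting points. We do not decide the boundary cases $\sigma=\sigma_i(\kappa)$.

The closest earlier results concern the gradient method. De Klerk, Glineur and Taylor [4] found the worst-case rate of exact line search for strongly convex functions with Lipschitz gradient. There it equals the rate of the best fixed step, whereas in our setting the line search is strictly worse. Wolfe [14], and Asl and Overton [3], showed that line searches can jam at a kink of a nondifferentiable convex function. Theorem 9 adapts this zigzag mechanism to a differentiable function with quadratic growth. Lemma 10 adapts a device of Guille-Escuret, Ibrahim, Goujaud and Mitliagkas [9] for prescribing a gradient at isolated points.

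## 2. Preliminaries

We write $\|\cdot\|$ for Euclidean and spectral norms, $U(x^\star,r)$ for closed balls, and $x_\tau=x^\star+\tau(x-x^\star)$. An *average* is a positive non-decreasing function on $[0,r_0]$, which we take to be right-continuous at $0$.

**Definition 1.** The derivative $F'$ satisfies the *center condition* with average $L_0$ if, for $x\in U(x^\star,r_0)$,

$$\|F'(x)-F'(x^\star)\|\le\int_0^{\|x-x^\star\|}L_0(t)\,dt. \tag{2.1}$$

It satisfies the *radius condition* with average $L$ if, for the same $x$ and $0\le\tau\le1$,

$$\|F'(x)-F'(x_\tau)\|\le\int_{\tau\|x-x^\star\|}^{\|x-x^\star\|}L(t)\,dt. \tag{2.2}$$

Our standing assumptions are that $F$ is $C^1$ on $U(x^\star,r_0)$, that $A=F'(x^\star)$ has rank $n$, that $A^TF(x^\star)=0$, and that (2.1) holds. We use the inner product $\langle u,v\rangle_\star=b^2(Au)^TAv$, whose norm satisfies $\|u\|_\star\ge\|u\|$. Set

$$V(r)=\{x:\|x-x^\star\|_\star\le r\}\subseteq U(x^\star,r),\qquad g(x)=(A^TA)^{-1}\nabla f(x).$$

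Then $g$ is the gradient of $b^2f$ for this inner product.

**Definition 2.** Let $x_k\in V(r)$ and $d_k=d(x_k)$. The *exact rule* takes for $t_k$ any minimizer of $f(x_k+td_k)$ among the $t\ge0$ with $x_k+td_k\in V(r)$. The *Armijo rule* [2], with parameters $\sigma,\beta\in(0,1)$, takes the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$f(x_k+td_k)-f(x_k)-\sigma t\,\nabla f(x_k)^Td_k\le0. \tag{2.3}$$

The iteration stops if $x_k=x^\star$.

For $0<r\le r_0$ define

$$\lambda(r)=b\int_0^rL_0(t)\,dt,\qquad \varepsilon(r)=\frac{b\,c\,\lambda(r)}{r\,(1-\lambda(r))^2}+\frac{3\lambda(r)}{2(1-\lambda(r))}. \tag{2.4}$$

We only use radii with $\lambda(r)<1$. For these, $\varepsilon$ is increasing and $\varepsilon(r)\to\kappa$ as $r\to0$.

**Lemma 3.** *Let $x\in V(r)$, $y=x-x^\star$, $\lambda=\lambda(r)$ and $\varepsilon=\varepsilon(r)$. Then $F'(x)$ has rank $n$, and $g=g(x)$, $d=d(x)$ satisfy*

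$$\|g-y\|_\star\le\varepsilon\|y\|_\star,\qquad \|d+y\|_\star\le\varepsilon\|y\|_\star, \tag{2.5}$$

$$\|g+d\|_\star\le3\lambda\|d\|_\star,\qquad (1-\lambda)^2\|d\|_\star^2\le-b^2\nabla f(x)^Td\le(1+\lambda)^2\|d\|_\star^2. \tag{2.6}$$

*Proof.* Write $J=F'(x)=A+E$ and $F(x)=F(x^\star)+Ay+R$. Since $L_0$ is non-decreasing, $\|F'(x_\tau)-A\|\le\tau\lambda\|y\|_\star/(br)$. Hence, for every $u$,

$$\|Eu\|\le\lambda\|Au\|,\qquad \|R\|\le\frac\lambda2\|Ay\|,\qquad |F(x^\star)^TEu|\le\frac{bc\lambda}{r}\|Ay\|\,\|Au\|.$$

In particular $(1-\lambda)\|Au\|\le\|Ju\|\le(1+\lambda)\|Au\|$, so $J$ has rank $n$.

For $u=g-y$ we have $A^TAu=E^TF(x^\star)+A^TR+E^T(Ay+R)$. Multiplying by $u^T$ gives

$$\|Au\|\le\Big(\frac{bc\lambda}r+\frac{3\lambda}2+\frac{\lambda^2}2\Big)\|Ay\|\le\varepsilon\|Ay\|.$$

For $u=-d-y$ we have $J^TJu=E^TF(x^\star)+J^T(R-Ey)$, so

$$\|Ju\|^2\le\frac{bc\lambda}r\|Ay\|\,\|Au\|+\frac{3\lambda}2\|Ay\|\,\|Ju\|.$$

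Using $\|Au\|\le\|Ju\|/(1-\lambda)$ twice, we get $\|Au\|\le\varepsilon\|Ay\|$. This proves (2.5).

Finally, (2.6) follows from $A^TA(g+d)=-(A^TE+E^TA+E^TE)d$ and $\nabla f(x)^Td=-\|Jd\|^2$. □

If $\varepsilon<1$, then (2.5) gives

$$\|y+td\|_\star\le\big(1-t(1-\varepsilon)\big)\|y\|_\star\qquad(0\le t\le1). \tag{2.7}$$

So for every $\kappa<1$ the full-step method converges locally, with asymptotic ratio at most $\kappa$.

The next lemma identifies the functions (1.4).

**Lemma 4.** *Let $e$ be a unit vector in a Euclidean space, let $0\le\mu<1$, and let $\|u-e\|\le\mu$ and $\|v-e\|\le\mu$.*

*(a) We have $\langle u,v\rangle\ge\sigma_0(\mu)\|u\|^2$.*

*(b) If $\langle u-v,e\rangle=0$ and $\mu\le1/\sqrt2$, then $\langle u,v\rangle\ge\sigma_1(\mu)\|u\|^2$.*

*(c) Let $e=(1,0)\in\mathbb R^2$, $0<\mu<1$ and $i\in\{0,1\}$. There are $u=(u_1,u_2)$ and $v=(v_1,v_2)$ in $U(e,\mu)$ with $u^Tv=\sigma_i(\mu)\|u\|^2$, $0<v_1<1$ and $u_2\le0$. For $i=1$ we may also require $u_1=v_1$ and $u_2<0$.*

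*Proof.* (a) We have $\langle u,v\rangle\ge\langle u,e\rangle-\mu\|u\|$ and $2\langle u,e\rangle\ge\|u\|^2+1-\mu^2$. With $z=1/\|u\|\in[\frac1{1+\mu},\frac1{1-\mu}]$, this gives

$$\frac{\langle u,v\rangle}{\|u\|^2}\ge\frac12-\mu z+\frac{1-\mu^2}2z^2.$$

The right side is least at $z=\max\{\frac1{1+\mu},\frac\mu{1-\mu^2}\}$, where it equals $\sigma_0(\mu)$.

(b) Write $u=ae+u'$ and $v=ae+v'$ with $u',v'\perp e$. Both $u$ and $v$ make an angle at most $\arcsin\mu$ with $e$. Hence $\|u'\|,\|v'\|\le aW$, where $W=\mu/\sqrt{1-\mu^2}\le1$. The quotient $\langle u,v\rangle/\|u\|^2$ is therefore at least $(1-W^2)/(1+W^2)=1-2\mu^2$.

(c) For $i=0$, take $u$ on the lower half of the circle $\|u-e\|=\mu$ with the minimizing value of $z$, and $v=e-\mu u/\|u\|$. For $i=1$, take $u=(1-\mu^2,-\mu\sqrt{1-\mu^2})$ and $v=(1-\mu^2,\mu\sqrt{1-\mu^2})$. □

## 3. Local convergence analysis of method (1.2)

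We begin with the exact rule. The proof works with distances to $x^\star$ and needs no lower bound for the decrease of $f$.

**Theorem 5.** *Assume (1.3), and let $r$ satisfy $\sqrt2\,\varepsilon(r)<1$. For every $x_0\in V(r)$, method (1.2) with the exact rule is well defined, converges to $x^\star$, and satisfies*

$$\|x_{k+1}-x^\star\|_\star\le\frac{\varepsilon_k}{\sqrt{1-\varepsilon_k^2}}\,\|x_k-x^\star\|_\star,\qquad \varepsilon_k=\varepsilon(\|x_k-x^\star\|_\star). \tag{3.1}$$

*In particular, the asymptotic ratio is at most $\kappa/\sqrt{1-\kappa^2}$.*

*Proof.* Let $y=x_k-x^\star\ne0$, $d=d(x_k)$ and $\varepsilon=\varepsilon(r)$. By (2.5), $\langle y,d\rangle_\star<0$. So the admissible steps form an interval $[0,T]$ with $T>0$.

Put $\hat d=d/\|d\|_\star$ and write $y_t=y+td=p+a(t)\hat d$, where $\langle p,d\rangle_\star=0$. The vector $p$ does not depend on $t$, and

$$\|p\|_\star\le\|y+d\|_\star\le\varepsilon\|y\|_\star. \tag{3.2}$$

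By (2.5), the function $\varphi(t)=b^2f(x_k+td)/\|d\|_\star$ satisfies

$$|\varphi'(t)-a(t)|\le\varepsilon\|y_t\|_\star\qquad(0\le t\le T). \tag{3.3}$$

We have $\varphi'(0)<0$ by (2.6). At the other end, $\|y_T\|_\star=r$ and $a(T)\ge0$. Then (3.2) gives $a(T)\ge r\sqrt{1-\varepsilon^2}>\varepsilon r$, so $\varphi'(T)>0$.

Every minimizer $t_k$ is therefore interior, and $\varphi'(t_k)=0$. By (3.2) and (3.3),

$$\|y_{t_k}\|_\star^2=\|p\|_\star^2+a(t_k)^2\le\varepsilon^2\|y\|_\star^2+\varepsilon^2\|y_{t_k}\|_\star^2.$$

This is a contraction with ratio $\varepsilon/\sqrt{1-\varepsilon^2}<1$. Both $x_k$ and $x_{k+1}$ thus lie in $V(\|y\|_\star)$. Repeating the last estimate with $\varepsilon_k$ in place of $\varepsilon$ gives (3.1). □

For the Armijo rule the two conditions of Definition 1 lead to different results.

**Theorem 6.** *Let $\kappa<1$, and consider method (1.2) with the Armijo rule.*

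*(a) Suppose that*
$$\varepsilon(r)<1\qquad\text{and}\qquad\gamma:=\sigma_0(\varepsilon(r))-\sigma(1+\lambda(r))^2>0.$$
*This holds for all small $r$ if $\sigma<\sigma_0(\kappa)$. Put $\underline t=\min\{1,2\beta\gamma\}$. Then for every $x_0\in V(r)$ we have $t_k\ge\underline t$ and*

$$\|x_{k+1}-x^\star\|_\star\le\big(1-\underline t\,(1-\varepsilon(r))\big)\|x_k-x^\star\|_\star. \tag{3.4}$$

*(b) Suppose that (2.2) holds with some average $L$, and that $\sigma<\sigma_1(\kappa)$. Then the same conclusion holds for some $r$ with $\varepsilon(r)<1$ and some $\underline t>0$.*

*Proof.* Let $x\in V(r)$, $y=x-x^\star\neq0$ and $u=-d(x)$. By (2.7), all trial points lie in $V(r)$, and it suffices to bound the accepted step from below.

For $0\le t\le1$ put $v_t=g(x-tu)+tu$. By (2.5) and (2.7),

$$\|u-y\|_\star\le\varepsilon\|y\|_\star,\qquad\|v_t-y\|_\star\le\varepsilon\|y\|_\star. \tag{3.5}$$

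Suppose that, for some $\sigma'$ and $\bar t\le1$,

$$\langle v_t,u\rangle_\star\ge\sigma'\|u\|_\star^2\qquad(0\le t\le\bar t). \tag{3.6}$$

Integration gives $b^2\big(f(x)-f(x-tu)\big)\ge(\sigma't-t^2/2)\|u\|_\star^2$ for $t\le\bar t$. In view of (2.6), the test (2.3) then holds whenever

$$0<t\le\min\big\{\bar t,\ 2\sigma'-2\sigma(1+\lambda)^2\big\}. \tag{3.7}$$

(a) By (3.5) and Lemma 4(a), inequality (3.6) holds with $\sigma'=\sigma_0(\varepsilon)$ and $\bar t=1$. If $t_k<1$, then $t_k/\beta$ was rejected, so $t_k>2\beta\gamma$.

(b) The average $L$ is bounded and $\nabla f=F'^TF$. So there is $M$ such that

$$\|g(x)-g(x_\tau)\|_\star\le M(1-\tau)\|x-x^\star\|_\star\qquad(x\in V(r_0)).$$

Consider the radial derivative $\omega(x)=\langle g(x),x-x^\star\rangle_\star$. It is the limit, as $\tau\uparrow1$, of $b^2(f(x)-f(x_\tau))/(1-\tau)$. The gradient of this quotient is

$$\frac{g(x)-g(x_\tau)}{1-\tau}+g(x_\tau),$$

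which has norm at most $2M\|x-x^\star\|_\star$. Hence $\omega$ is Lipschitz on $V(\|y\|_\star)$, in all directions, with constant $2M\|y\|_\star$.

Now

$$\langle v_t-u,y\rangle_\star=\omega(x-tu)-\omega(x)+t\langle g(x-tu)+y,u\rangle_\star+\langle g(x)-u,y\rangle_\star.$$

The vectors $u$ and $g(x-tu)$ have norm at most $2\|y\|_\star$. With (2.6) we obtain

$$|\langle v_t-u,y\rangle_\star|\le\big((4M+6)t+6\lambda\big)\|y\|_\star^2. \tag{3.8}$$

Choose $\sigma'$ with $\sigma<\sigma'<\sigma_1(\kappa)$, and note that $\kappa<1/\sqrt2$. By Lemma 4(b) and compactness there is $\delta\in(0,1-\kappa)$ with the following property. If $e$ is a unit vector, $\tilde u$ and $\tilde v$ lie within $\kappa+\delta$ of $e$, and $|\langle\tilde u-\tilde v,e\rangle_\star|\le\delta$, then $\langle\tilde u,\tilde v\rangle_\star\ge\sigma'\|\tilde u\|_\star^2$.

Take $r$ and $\bar t$ so small that $\varepsilon(r)\le\kappa+\delta$, $(4M+6)\bar t+6\lambda(r)\le\delta$ and $\sigma(1+\lambda(r))^2<\sigma'$. Then (3.5) and (3.8) imply (3.6), and (3.7) bounds $t_k$ from below. □

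**Remark 7.** If $F'$ is Lipschitz continuous near $x^\star$, no threshold appears below $\kappa=1$. In that case $\nabla f$ is Lipschitz, the Armijo steps are bounded below by the standard argument, and (2.7) applies. The exact rule decreases $f$ at least as much as the Armijo rule. Since $f(x)-f(x^\star)$ is comparable to $\|x-x^\star\|^2$ by (2.5), it converges R-linearly. Slow convergence for $\kappa<1$ therefore requires the extra generality of (2.1) and (2.2).

## 4. Sharpness of the convergence conditions

A *model problem with parameter $\kappa$* is an operator $F:U(0,\frac12)\subset\mathbb R^2\to\mathbb R^3$ that satisfies the standing assumptions with $x^\star=0$, $A^TA=I$, $c=1$ and $L_0(0)=\kappa$, and for which $0$ is the only minimizer of $f$. Then $b=1$ and $\|\cdot\|_\star=\|\cdot\|$. We call it *radial* if (2.2) also holds with $L=L_0$.

Other values of $b,c>0$ are obtained from $x\mapsto cF(x/(bc))$. Any $m>n\ge2$ is obtained by appending the new variables and zeros as components of $F$. Neither operation changes $\kappa$.

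We write $x=(\xi_1,\xi_2)=s(\cos\phi,\sin\phi)$ with $|\phi|\le\pi$, and $(s_k,\phi_k)$ for the polar coordinates of $x_k$. The radial and tangential components of a vector at $x$ are taken along $(\cos\phi,\sin\phi)$ and $(-\sin\phi,\cos\phi)$. *Homogeneous* means positively homogeneous of degree two. For $\Phi\in C^1(\mathbb R^2)$ with $\Phi(0)=0$, put

$$[\Phi]=\sup_{x\ne0}\frac{\|\nabla\Phi(x)\|}{\|x\|}.$$

Fix a smooth $\chi\ge0$, positive exactly on $(-1,1)$, whose integer translates sum to one. For $j\ge0$ and $0<s<1$ let

$$a_j=e^{-j^2},\qquad\chi_j(s)=\chi\big(\sqrt{\ln(1/s)}-j\big).$$

Then $\sum_j\chi_j=1$ and $\chi_j(a_j)=1$. On $(a_{j+1},a_j)$ exactly $\chi_j$ and $\chi_{j+1}$ are positive.

**Lemma 8.** *Let $0<\kappa<1$, and let $\Phi_j$ $(j\ge0)$ satisfy $[\Phi_j]<1$ and $\limsup_j[\Phi_j]\le\kappa$. Set $\Phi(0)=0$ and*

$$\Phi(x)=\sum_j\chi_j(s)\Phi_j(x),\qquad F(x)=\big(\xi_1,\ \xi_2,\ \sqrt{1+2\Phi(x)}\,\big)^T. \tag{4.1}$$

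*Then $F$ is a model problem with parameter $\kappa$, and it is radial if all $\Phi_j$ are homogeneous. Moreover,*

$$f=\tfrac12+\tfrac12s^2+\Phi,\qquad d=-\nabla f+\frac{\nabla\Phi^T\nabla f}{1+2\Phi+\|\nabla\Phi\|^2}\,\nabla\Phi. \tag{4.2}$$

*Proof.* For $x\ne0$ we have $|2\Phi(x)|<s^2$. So $h=\sqrt{1+2\Phi}$ is well defined, and $0$ is the only minimizer of $f$.

The quantities $s\chi_j'$ and $s^2\chi_j''$ are bounded on $(0,\frac12]$ and tend to zero with $s$, uniformly in $j$. From

$$\nabla\Phi=\sum_j\Big(\chi_j\nabla\Phi_j+\chi_j'\,\Phi_j\,\frac xs\Big) \tag{4.3}$$

we see that $\nabla\Phi$ and $\nabla h=\nabla\Phi/h$ have norm at most $(\kappa+o(1))s$ as $s\to0$. Hence $F$ is $C^1$. Its Jacobian consists of $I$ and the row $\nabla h^T$. Inverting $I+\nabla h\nabla h^T$ gives (4.2).

Let $K(t)$ be the supremum of $\|\nabla h(x)\|/s$ over $0<s\le\min\{t,\frac12\}$. Put $L_0(0)=\kappa$ and $L_0(t)=\kappa+2(K(2t)-\kappa)_+$ for $t>0$. This is an average. Integrating its second term over $[s/2,s]$ shows that $\int_0^sL_0\ge sK(s)$, which gives (2.1).

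If the $\Phi_j$ are homogeneous, then for every unit vector $e$,

$$\partial_s\nabla\Phi(se)=\sum_j\Big((\chi_j+s\chi_j')\nabla\Phi_j(e)+(s^2\chi_j')'\,\Phi_j(e)\,e\Big).$$

So $\|\partial_s\nabla h(se)\|$ is bounded, and is at most $\kappa+o(1)$ uniformly in $e$. Take for $L(t)=L_0(t)$ the larger of $\kappa$ and the supremum of this quantity over $e$ and $0<s\le t$. Then (2.1) and (2.2) hold. □

From now on $\{\theta_k\}$ is an arbitrary positive sequence tending to zero. Choose integers $1\le N_0\le N_1\le\cdots$ such that $\theta_k\le a_{j+2}$ for $k\ge N_j$. Suppose that positive numbers $s_k$ decrease to zero and

$$s_{N_j}>a_{j+1}\qquad\text{for all large }j. \tag{4.4}$$

Then $s_k\ge\theta_k$ for all large $k$, because $a_{j+2}<s_k\le a_{j+1}$ forces $k>N_j$.

**Theorem 9.** *Let $0<\kappa\le1/\sqrt2$. There are a radial model problem with parameter $\kappa$ and nonzero starting points arbitrarily close to $0$ for which the exact rule, however ties are broken, behaves as follows.*

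*(a) If $\sqrt2\,\kappa<1$, then $\|x_{k+1}\|=\dfrac{\kappa}{\sqrt{1-\kappa^2}}\|x_k\|$ for all $k$.*

*(b) If $\sqrt2\,\kappa=1$, then $x_k\to0$, but $\|x_k\|\ge\theta_k$ for all large $k$. Here the problem depends on $\{\theta_k\}$.*

*Proof.* **The problem.** In case (a), put $w_j=\frac\pi4-\arcsin\kappa$ for all $j$. In case (b), choose $w_j\in(0,\frac14]$ decreasing to zero with $(1-2w_j)^{N_j}\ge\frac12$. In both cases $\sin(\frac\pi4-w_j)\le\kappa$. Let $\delta_j=2^{-j-4}$.

Choose an even $C^1$ function $m_j$ with

$$|m_j'|\le1,\qquad m_j\ge w_{j+1}-\delta_j,\qquad m_j(\phi)=|\phi|\ \text{ for }|\phi|\ge w_{j+1}.$$

Then $m_j(\phi)\ge|\phi|$ everywhere. Choose also a $2\pi$-periodic $C^1$ function $\rho_j$ with $0\le\rho_j\le1$ and $|\rho_j'|\le1$, whose zero set in $[-\pi,\pi]$ is $\{w_{j+1}\le|\phi|\le w_j\}$. Define

$$\vartheta_j=\Big(\frac\pi4-m_j(\phi)\Big)_+,\qquad\Phi_j=-\frac12s^2\sin^2\vartheta_j+\delta_js^2\rho_j(\phi).$$

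These functions are homogeneous and $C^1$. The gradient of the first term has radial component $-s\sin^2\vartheta_j$ and tangential component of size at most $s\sin\vartheta_j\cos\vartheta_j$. Its norm is thus at most $s\sin\vartheta_j\le(\kappa+\delta_j)s$. Hence $[\Phi_j]\le\kappa+4\delta_j<1$, and Lemma 8 applies.

**The contact set.** Let

$$\Psi=-\tfrac14(\xi_1-|\xi_2|)_+^2=-\tfrac12s^2\sin^2\big((\tfrac\pi4-|\phi|)_+\big).$$

We have $\Phi_j\ge\Psi$, with equality at $x\ne0$ exactly when $w_{j+1}\le|\phi|\le w_j$. So $\Phi\ge\Psi$, and the set $Z=\{x:0<s<\frac12,\ \Phi=\Psi\}$ is symmetric about the $\xi_1$-axis. Its upper half is the part in $s<\frac12$ of the curve formed by the segments $\{\phi=w_{j+1},\ a_{j+1}\le s\le a_j\}$ and the arcs $\{s=a_j,\ w_{j+1}\le\phi\le w_j\}$. This curve is connected and tends to the origin.

**One step.** Let $x_k=(\xi_1,\xi_2)\in Z$, and suppose $\xi_2<0$; the other case is symmetric. Near $x_k$ the function $\Psi$ is smooth, and $\Phi-\Psi$ is minimal at $x_k$. Therefore

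$$\nabla\Phi(x_k)=-\tfrac12(\xi_1+\xi_2)(1,1),\qquad\nabla f(x_k)=\tfrac12(\xi_1-\xi_2)(1,-1).$$

These vectors are orthogonal, so $d(x_k)=-\nabla f(x_k)$ by (4.2). The search line is

$$\xi_1+\xi_2=\ell,\qquad\ell=s_k(\cos\phi_k-|\sin\phi_k|)\in(0,s_k).$$

On this line,

$$f-\tfrac12\ \ge\ \tfrac12s^2+\Psi\ \ge\ \tfrac12s^2-\tfrac14(\xi_1-\xi_2)^2=\tfrac14\ell^2.$$

The first inequality is an equality exactly on $Z$, and the second exactly when $0\le\xi_2\le\xi_1$.

The line meets the upper half of $Z$. Indeed, along that curve $\xi_1+\xi_2$ is continuous, tends to zero at the origin, and exceeds $\ell$ at the mirror image of $x_k$. The intersection points correspond to positive steps and have norm at most $\ell$. They are therefore exactly the points that the exact rule can select.

By induction, for any $x_0\in Z$ all iterates lie in $Z$, and

$$\frac{s_{k+1}}{s_k}=\frac{\cos\phi_k-|\sin\phi_k|}{\cos\phi_{k+1}+|\sin\phi_{k+1}|}. \tag{4.5}$$

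**The rate.** In case (a), the ratio (4.5) equals $\tan(\frac\pi4-w_0)=\kappa/\sqrt{1-\kappa^2}$.

In case (b), the ratio stays away from $1$ as long as $s_k$ stays away from $0$. So $s_k$ decreases to zero. If $s_k\le a_j$, the ratio is at least $\tan(\frac\pi4-w_j)\ge1-2w_j$, and in particular it is always at least $\frac12$. For large $j$, the first iterate with $s_k\le a_j$ thus has $s_k>a_j/2$. Consequently $s_{k+N_j}>a_j/4\ge a_{j+1}$, which proves (4.4). □

An average can always be increased by a constant, so part (b) also covers $\sqrt2\,\kappa>1$. On the problem of part (b), the full-step method converges from every point near $0$, with asymptotic ratio at most $1/\sqrt2$.

To treat the Armijo rule we need to change a gradient at one point while hardly changing the function.

**Lemma 10.** *Let $[\Phi]<\kappa$, $z\ne0$, $\|p\|<\kappa\|z\|$ and $\eta>0$. There is $\tilde\Phi$ with*

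$$[\tilde\Phi]<\kappa,\qquad\tilde\Phi(z)=\Phi(z),\qquad\nabla\tilde\Phi(z)=p,\qquad|\tilde\Phi-\Phi|\le\eta s^2,$$

*which equals $\Phi$ outside an arbitrarily small ball about $z$.*

*If $\Phi$ is homogeneous and $p^Tz=2\Phi(z)$, we may instead take $\tilde\Phi$ homogeneous and equal to $\Phi$ outside an arbitrarily thin sector about the ray through $z$.*

*Proof.* For $\delta>0$ there is a smooth $\psi:[0,\infty)\to[0,1]$ with $\psi=1$ near $0$, $\psi=0$ on $[\delta,\infty)$ and $|t\psi'(t)|\le\delta$. A slowly varying function of $\ln t$ has these properties. Put

$$\tilde\Phi(x)=\Phi(x)+\psi(\|x-z\|)\,(p-\nabla\Phi(z))^T(x-z).$$

On $U(z,\delta)$, the distance from $\nabla\tilde\Phi$ to the segment $[\nabla\Phi(z),p]$ tends to zero uniformly as $\delta\to0$. This segment lies in the open ball of radius $\kappa\|z\|$. So all requirements hold for small $\delta$.

In the homogeneous case, Euler's identity shows that $p-\nabla\Phi(z)$ is tangential. Let $a\|z\|$ be its tangential component, let $\phi_z$ be the angle of $z$, and put

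$$\tilde\Phi=\Phi+a\,s^2(\phi-\phi_z)\,\psi(|\phi-\phi_z|),$$

with $\phi-\phi_z$ taken in $[-\pi,\pi]$. The added gradient has radial component $O(\delta)s$ and tangential component $(a\psi+O(\delta))s$. The same argument now applies on the circle $s=\|z\|$. □

**Theorem 11.** *Let $0<\kappa<1$, $\sigma,\beta\in(0,1)$ and $i\in\{0,1\}$, and suppose that $\sigma>\sigma_i(\kappa)$. Given $\{\theta_k\}$, there are a model problem with parameter $\kappa$, radial if $i=1$, and a starting point for which the Armijo rule gives $x_k\to0$ and $\|x_k\|\ge\theta_k$ for all large $k$.*

*Proof.* We build the problem together with the iteration.

**The base function.** Choose $\mu\in(0,\kappa)$ with $\sigma>\sigma_i(\mu)$. Take $e=(1,0)$ and $u,v$ from Lemma 4(c), so that

$$\gamma:=\sigma\|u\|^2-u^Tv>0.$$

Put

$$S=\begin{pmatrix}v_1-1&v_2\\v_2&1-v_1\end{pmatrix},\qquad P(x)=\tfrac12x^TSx,\qquad Q=\tfrac12+\tfrac12s^2+P. \tag{4.6}$$

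Then $[P]\le\mu$, the function $Q$ is convex, and $\nabla Q(e)=v$.

Fix a power $t_*$ of $\beta$ with $t_*\le1-\sigma$. We choose a small $\alpha>0$, and then $\delta\in(0,\alpha)$ small compared with $\alpha$. The constants in $O(\cdot)$ below do not depend on $\alpha,\delta,j,k$. Set $\eta_j=2^{-j}\delta/N_j$. Choose $j_0$ such that $a_{j_0}\le\alpha$ and $a_{j+1}\le(1-v_1)a_j/4$ for $j\ge j_0$, and let $x_0=a_{j_0}e$.

Initially $\Phi_j=P$ for all $j$. We shall maintain

$$[\Phi_j]<\kappa,\qquad|\Phi_j-P|\le\eta_js^2,\qquad0\le\phi_k\le\alpha, \tag{4.7}$$

with $s_k$ strictly decreasing. If $i=1$, the $\Phi_j$ will remain homogeneous and the $\phi_k$ will increase strictly.

Call $\{a_{j+1}<s\le a_j\}$ the $j$-th shell. The first $N_j$ steps that start in this shell are called *short*, and any further ones *long*.

**The modification at step $k$.** Let $x_k$ lie in the $j$-th shell. For $l=j,j+1$ we use Lemma 10, in its homogeneous form if $i=1$, to give $\nabla\Phi_l(x_k)/s_k$ the following components.

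| step | radial component | tangential component |
|---|---|---|
| short, $i=0$ | $u_1-1$ | $u_2$ |
| short, $i=1$ | $2\Phi_l(x_k)/s_k^2$ | $u_2$ |
| long | $2\Phi_l(x_k)/s_k^2$ | $-2^{-k}\delta$ |

By (4.7), $2\Phi_l(x_k)/s_k^2=v_1-1+O(\alpha)$. Each prescribed vector therefore has norm at most $\mu+O(\alpha)<\kappa$, and the lemma applies. We use the tolerance $2^{-k-1}\eta_l$, which preserves the second inequality of (4.7).

Only finitely many points have been used so far. We take the ball or sector so small that its closure avoids all of them, except $x_k$ itself or, if $i=1$, the points on its ray. At these exceptional points the values of $\Phi_l$ do not change, and no earlier iterate is exceptional. Hence all earlier directions and all earlier outcomes of (2.3) remain the same.

We now take one Armijo step for the current problem (4.1). Put $z=u$ for a short step and $z=v_1e$ for a long one. Since $\sum_l\chi_l'=0$, the terms of (4.3) containing $\chi_l'$ add up to a radial vector of size $O(\alpha)s_k$. With (4.2) we get

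$$\nabla f(x_k)=s_k(z+O(\alpha)),\qquad d_k=-s_k(z+O(\alpha)). \tag{4.8}$$

The vectors $\nabla f$ and $\nabla\Phi$ have the same tangential component. So (4.2) also shows that the tangential component of $d_k$ is the prescribed one multiplied by $-s_k(1+O(\alpha))$.

Since $\|z-e\|\le\mu$, for small $\alpha$ we have

$$\|x_k+td_k\|\le\big(1-\tfrac12(1-\mu)t\big)s_k\qquad(0\le t\le1). \tag{4.9}$$

In particular $|f-Q|\le\eta_js_k^2$ at $x_k$ and at all trial points. Denote the left side of (2.3) by $D(t)$.

**Short steps.** By the convexity of $Q$ and (4.8),

$$D(t)\ge t\big(\nabla Q(x_k)-\sigma\nabla f(x_k)\big)^Td_k-2\eta_js_k^2\ge\big(\tfrac12\gamma t-2\eta_j\big)s_k^2.$$

Thus $t_k\le4\eta_j/\gamma$, and

$$s_{k+1}\ge(1-O(\eta_j))s_k,\qquad0\le\phi_{k+1}-\phi_k=O(\eta_j).$$

If $i=1$, the increment of the angle is positive, because $u_2<0$.

**Long steps.** Direct substitution gives

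$$D(t_*)=\Big(-t_*v_1^2\big(1-\sigma-\tfrac12t_*v_1\big)+O(\alpha)\Big)s_k^2<0.$$

So $t_k\ge t_*$. By (4.8), the component of $x_{k+1}$ along $x_k$ is at least $\frac12(1-v_1)s_k$. Hence

$$s_{k+1}\ge\tfrac12(1-v_1)s_k,\qquad0<\phi_{k+1}-\phi_k=O(2^{-k}\delta).$$

**Conclusion.** Since $\sum_jN_j\eta_j=2\delta$, the increments of the angle add up to $O(\delta)\le\alpha$. So (4.7) is maintained. For small $\delta$, the short steps of one shell together reduce $s$ by a factor of at most $2$.

We have $s_0>2a_{j_0+1}$. A long step from a point with $s>a_j$, $j>j_0$, ends at $s>\frac12(1-v_1)a_j\ge2a_{j+1}$. By induction, the $j$-th shell is entered with $s>2a_{j+1}$, and its $N_j$ short steps all end inside it. By (4.9), finitely many long steps then leave it. Thus $s_k\to0$ and (4.4) holds.

Each $\Phi_j$ is modified only finitely often. By Lemma 8, the final functions define the required model problem, and on it the Armijo rule produces the sequence just constructed. □

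**Remark 12.** Every iterate in Theorem 11 is itself a starting point with sublinear convergence, provided $\{\theta_k\}$ is sublinear. So shrinking the ball does not help. Theorems 6 and 11 also show that the critical value of $\sigma$ depends on whether a radius average $L$ exists, but not on its size.

The last result shows that above $1/\sqrt2$ the difficulty is not special to our two rules. A *safeguarded procedure* is a deterministic algorithm with the following properties:

- It learns about $F$ only by evaluating $(F,F')$ at points of its choice.
- Its iterates are evaluated points and satisfy $f(x_k)\le f(x_0)$.
- Each step $x_{k+1}-x_k$ lies in the closed convex cone generated by the vectors
$$-\big(F'(x_k)^TF'(x_k)+\nu I\big)^{-1}\nabla f(x_k),\qquad\nu\ge0. \tag{4.10}$$

This includes Wolfe and Goldstein searches, the Levenberg–Marquardt and dogleg methods [11], and the nonmonotone search of [8].

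**Theorem 13.** *Let $1/\sqrt2<\kappa<1$ and $L(t)=\kappa(1-t^2)^{-1/2}+t^2(1-t^2)^{-3/2}$. There is $\alpha>0$ with the following property. For every safeguarded procedure, every $N\ge1$ and every $x_0=(s_0,0)$ with $0<s_0\le\alpha$, there is a radial model problem with average $L$ on which all iterates obtained within $N$ evaluations satisfy $\|x_k-x_0\|\le s_0/N$.*

*Proof.* Choose $\mu\in(1/\sqrt2,\kappa)$, and take $u,v$ from Lemma 4(c) with $i=1$. Then $\gamma:=-u^Tv>0$. Define $P$ and $Q$ by (4.6).

We use (4.1) with all $\Phi_j$ equal to one homogeneous function $\Phi$ with $[\Phi]<\kappa$. Differentiating $\nabla\Phi/\sqrt{1+2\Phi}$ along rays shows that the stated $L$ is an admissible average.

Start with $\Phi=P$, and let $\eta\in(0,\alpha)$ be small. Whenever the procedure asks for a nonzero point on a new ray with $|\phi|\le\alpha$, we first apply Lemma 10 to make the tangential component of $\nabla\Phi$ equal to $u_2s$ on that ray. As in Theorem 11, this is possible for small $\alpha$, and it can be done so that earlier answers are preserved and $|\Phi-P|\le\eta s^2$. After $N$ evaluations we fix $\Phi$.

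At each of these evaluated points with $|\phi|\le\alpha$ and $0<s\le2\alpha$, we have $\nabla f=s(u+O(\alpha))$ and $F'^TF'=I+O(\alpha^2)$. So the vectors (4.10) at such points lie in the closed convex cone

$$\mathcal C=\{-\tau w:\ \tau\ge0,\ \|w-u\|\le C\alpha\},$$

with $C$ independent of $\alpha$ and $\eta$.

Suppose that $x_0,\dots,x_{k-1}$ are such points. Then $x_k-x_0=-\tau w\in\mathcal C$. For small $\alpha$, convexity gives

$$Q(x_k)-Q(x_0)\ge s_0\,v^T(x_k-x_0)\ge\tfrac12\gamma\tau s_0.$$

On the other hand, $f(x_k)\le f(x_0)$ implies $(1-\kappa)s_k^2\le(1+\kappa)s_0^2$, and hence

$$Q(x_k)-Q(x_0)\le\eta(s_k^2+s_0^2)=O(\eta)s_0^2.$$

Therefore $\|x_k-x_0\|=O(\eta)s_0$, with a constant independent of $k$. For small $\eta$ this is at most $s_0/N$, and it keeps $x_k$ in the region $|\phi|\le\alpha$, $0<s\le2\alpha$. The induction is complete. □

## 5. Applications

Let $L_0$ be constant, so that $\lambda(r)=bL_0r$ and $\kappa=b^2cL_0$. Solving $\sqrt2\,\varepsilon(r)<1$, we find that Theorem 5 applies to every $r\le r_0$ with

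$$r<\frac1{bL_0}\left(1-\frac{3+\sqrt{9+8(3+\sqrt2)\kappa}}{2(3+\sqrt2)}\right).$$

Like the full-step radius $2(1-\sqrt2\,\kappa)/((2L_0+L)b)$ of [1], this bound is positive exactly when (1.3) holds.

The examples of Section 4 also apply to constant averages. On a sufficiently small ball, their averages may be replaced by any constant larger than $L_0(0)$.

**Comparison table** (asymptotic ratios and critical Armijo parameters)

| $\kappa$ | full steps, by (2.7) | exact rule, worst case | $\sigma_0(\kappa)$ | $\sigma_1(\kappa)$ |
|---|---|---|---|---|
| 0.1 | 0.1 | 0.1005 | 0.8182 | 0.98 |
| 0.3 | 0.3 | 0.3145 | 0.5385 | 0.82 |
| 0.5 | 0.5 | 0.5774 | 0.3333 | 0.50 |
| 0.6 | 0.6 | 0.7500 | 0.2188 | 0.28 |
| 0.7 | 0.7 | 0.9802 | 0.0196 | 0.02 |
| $1/\sqrt2$ | 0.7071 | arbitrarily slow | 0 | 0 |

**Example 1.** Take $\kappa=0.5$ and $\sigma=0.4$. If $F'$ satisfies a radius condition, with any average, the Armijo method converges locally linearly. If only the center condition is assumed, it can be arbitrarily slow. The distinction drawn in [1, Example 3] thus changes the behaviour of a standard algorithm.

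**Example 2.** Let $f$ be any $C^1$ function whose gradient lies in the sector $[M_1,M_2]$ near $x^\star$, where $0<M_1<M_2$. This means

$$\Big\|\frac{2\,\nabla f(x)}{M_1+M_2}-(x-x^\star)\Big\|\le\frac{M_2-M_1}{M_2+M_1}\,\|x-x^\star\|.$$

The proof of Theorem 5 applies with $g=-d=2\nabla f/(M_1+M_2)$. If $M_2/M_1<3+2\sqrt2$, steepest descent with exact line search therefore contracts the distance to $x^\star$ locally, with ratio at most $(M_2-M_1)/(2\sqrt{M_1M_2})$.

In Theorem 9 we had $d=-\nabla f$ at every iterate. So this ratio cannot be lowered, and for $M_2/M_1>3+2\sqrt2$ convergence can be arbitrarily slow.

Finally, the loss can be avoided by testing steps with a quantity other than $f$. Let $\varepsilon(r)<1$, $x\in V(r)$, $J=F'(x)$ and $d=d(x)$. Then $J^+F(x+d)=J^+(F(x+d)-F(x)-Jd)$. Also $\|J^+\|\le b/(1-\lambda(r))$, and $\|F'(x+td)-J\|\le2\lambda(r)/b$ for $0\le t\le1$. Hence

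$$\|J^+F(x+d)\|\le\frac{2\lambda(r)}{1-\lambda(r)}\,\|d\|.$$

Deuflhard's natural monotonicity test [6] compares the left side with $\|d\|$. Under the center condition alone, it therefore accepts the full step near $x^\star$ for every $\kappa<1$.
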